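\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ab}{\mathrm{abs}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ran}{Ran}

\title{Arbitrarily sharp computable Lipschitz bounds\\ for deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best Lipschitz bound that can be deduced from the weights of a ReLU network is the largest norm $K$ of its Jacobian over all activation patterns. In the $l^1$ and $l^\infty$ norms, Pintore and Despr\'es bound $K$ by a sum $K_4$ of $2^\ell$ terms, where $\ell$ is the depth. We construct two bounds such that $K\le K_6\le K_5\le K_4$ and $K_6\le(1+\eps)K$ for every network. The cost of $K_5$ is always polynomial. The cost of $K_6$ is polynomial in the size of the network and in $1/\eps$ when either the width or the rank of the weight matrices is bounded. For width $n\ge3$ its dependence on the accuracy is $\eps^{-(n-2)/2}$, up to an arbitrarily small loss in the exponent, and we prove that this exponent is optimal under the strong exponential time hypothesis. We also obtain the accuracy $1+\eps$ in polynomial time, for each fixed $\eps$, for convolutional networks with max-pooling, boundedly many channels and layers per resolution, any image size and any number of resolutions. An explicit benchmark shows that $K_4$ and the standard semidefinite bounds can exceed the new bounds by a factor exponential in the depth.
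\end{abstract}

\section{Introduction}

A small change in the input of a deep neural network may produce a large change in its output. An upper bound on the Lipschitz constant $L$ excludes this behaviour, but it is informative only if it is not much too large. When a computed bound is huge, one would like to know whether the weights or the method of estimation are responsible.

Szegedy et al.\ \cite{Sz} bounded $L$ by the product $K_\star$ of the norms of the layers. The refinements of Scaman--Virmaux \cite{SV} and Combettes--Pesquet \cite{CP} estimate the maximum $K$ of the norm of the Jacobian over all activation patterns. Pintore and Despr\'es \cite{PD} introduced a bound $K_4$ for the $l^1$ and $l^\infty$ norms, proved that it lies between $K$ and the Combettes--Pesquet bound, and extended it to convolutional networks. Their theorem is the one we improve. It gives no control of the ratio $K_4/K$, and the number of terms in $K_4$ doubles with each layer.

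The reference polynomial-time bounds are the semidefinite programs LipSDP \cite{Faz} and GeoLIP \cite{WPJ}; see \cite{PGA} for convolutional networks and \cite{CR} for a recent fast method. Wang, Prakriya and Jha \cite{WPJ} proved that they approximate $K$ within a constant factor for one hidden layer and a scalar output. They also proved that, in the $l^\infty$ norm, computing $K$ is MAXSNP-hard when the width is unrestricted. Some structural assumption is therefore needed to reach arbitrary accuracy in polynomial time. Polynomial optimization provides hierarchies of bounds of rapidly growing size \cite{LRC,CLMP}, and $L$ itself is hard to approximate \cite{JD,FGHS}. We know of no earlier polynomial-time bound whose ratio to $K$ is guaranteed to remain bounded as the depth grows, even for width three.

Our main results are the following.
\begin{itemize}
\item For every network, $O(\ell^2)$ matrix products yield a bound $K_5$ with $K\le K_5\le K_4$. It equals $K$ for width two (Theorem \ref{th:K5}).
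\item For every network and every $\eps\in(0,1]$ we construct a bound $K_6$ with
\[
K\le K_6\le\min\big(K_5,(1+\eps)K\big).
\]
Fix $d$ and $\alpha>0$. If the width is at most $d+1$, or if the weight matrices have rank at most $d$, its cost is $\eps^{-(d-1)/2-\alpha}$ times a polynomial in the input size (Theorem \ref{th:K6}).
\item For convolutional networks with boundedly many channels and layers per resolution, whose widths and ranks are unbounded, the accuracy $1+\eps$ is reached in polynomial time for each fixed $\eps$ (Theorem \ref{th:cnn}).
\item The exponent $(d-1)/2$ cannot be lowered under the strong exponential time hypothesis, and computing $K$ exactly is NP-hard at width three (Theorem \ref{th:lower}). The bounds $K_4$, LipSDP and GeoLIP can be exponentially larger than $K_5$ and $K_6$ (Proposition \ref{pr:gap}).
\end{itemize}

Section \ref{sec:fc} deals with fully-connected networks and Section \ref{sec:cnn} with convolutional ones. Section \ref{sec:bench} contains two families of benchmarks, which give the comparison with earlier bounds and the lower bounds on the cost. Section \ref{sec:concl} discusses limitations and open questions.

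\smallskip
\noindent{\bf Notation.} Unless stated otherwise, $\|\cdot\|$ is the $l^1$ norm or the $l^\infty$ norm, or the induced matrix norm. The matrix $A^\ab$ has entries $|A_{ij}|$, and $\one$ is the vector of ones. For a compact set $X\subset\R^a$, the support function and the width in the direction $u$ are
\[
h_X(u)=\max_{x\in X}u\cdot x,\qquad w_X(u)=h_X(u)+h_X(-u).
\]
We call $X$ symmetric if $X=-X$. In statements about cost, the weights and $\eps$ are rational, $N$ is the number of bits needed to write them, and all arithmetic is exact and charged at its bit cost.

\section{Fully-connected feed-forward neural networks}\label{sec:fc}

Let
\[
f=f_\ell\circ S_\ell\circ f_{\ell-1}\circ\dots\circ S_1\circ f_0,\qquad f_r(x)=W_rx+b_r,\quad W_r\in\R^{a_{r+1}\times a_r},
\]
where $\ell\ge1$ and the $S_r$ act componentwise, with difference quotients in $[0,1]$. The \emph{width} is $n=\max(a_1,\dots,a_\ell)$. The input and output dimensions are never restricted. A \emph{pattern} is a diagonal matrix with entries in $\{0,1\}$, or a sequence $D=(D_1,\dots,D_\ell)$ of such matrices. Set
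\[
J_t(D)=W_{t-1}D_{t-1}\cdots W_1D_1W_0,\qquad K=\max_D\|J_{\ell+1}(D)\|.
\]
One has $f(x)-f(y)=J(x-y)$ for some $J$ in the convex hull of the matrices $J_{\ell+1}(D)$. Hence $L\le K$.

\begin{remark}[Optimality of $K$]
Given $D$, choose the biases of a ReLU network layer by layer so that, at $x=0$, the pre-activations equal $1$ where $D$ equals $1$, and $-1$ elsewhere. Then $\nabla f=J_{\ell+1}(D)$ near $0$. So no valid bound depending only on the weights is smaller than $K$.
\end{remark}

\subsection{Previous works}

For $s<t$ write $W_{(t,s)}=W_{t-1}\cdots W_s$. With sums over all $2^\ell$ subsets $\{r_1<\dots<r_k\}$ of $\{1,\dots,\ell\}$, let
\[
K_1=2^{-\ell}\sum\|W_{(\ell+1,r_k)}\|\cdots\|W_{(r_1,0)}\|,\qquad
K_4=2^{-\ell}\sum\|W^\ab_{(\ell+1,r_k)}\cdots W^\ab_{(r_1,0)}\|.
\]
The first one is the bound of \cite{CP}. Let also $K_3=\|W_\ell^\ab\cdots W_0^\ab\|$ and $K_\star=\prod_r\|W_r\|$.

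\begin{theorem}[Pintore--Despr\'es \cite{PD}]\label{th:PD}
One has $K\le K_4\le\min(K_1,K_3)\le K_\star$.
\end{theorem}

\begin{remark}[Transposition]\label{rem:T}
Transposing the weight matrices and reversing their order exchanges the $l^1$ and $l^\infty$ versions of $K$, and likewise of $K_4$. It preserves the width and the ranks. In this section it thus suffices to define and study each new bound in one of the two norms.
\end{remark}

\subsection{A new certified bound of polynomial cost}

We work in the $l^\infty$ norm. For $t=1,\dots,\ell+1$ define successively vectors $m_t',m_t'',m_t\in\R^{a_t}$ by
\begin{align}
m_t'&=2^{1-t}W^\ab_{(t,0)}\one+\sum_{s=1}^{t-1}2^{s-t}W^\ab_{(t,s)}m_s,\label{eq:m1}\\
m''_{t,i}&=\max\Big\{(W^\ab_{(t,0)}\one)_i,\ \max_{1\le s<t}\ \max_{1\le k\le a_s}\ \sum_{j\ne k}(W^\ab_{(t,s)})_{ij}\,m_{s,j}\Big\},\label{eq:m2}
\end{align}
and $m_{t,i}=\min(m'_{t,i},m''_{t,i})$. Set $K_5=\|m_{\ell+1}\|_\infty$. Recursion \eqref{eq:m1} is akin to the zonotope propagation of \cite{JD2}. Recursion \eqref{eq:m2} exploits the fact that every pattern other than the identity is singular.

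\begin{theorem}\label{th:K5}
One has $K\le K_5\le K_4$, and $K_5=K$ if $n\le2$. The bound $K_5$ is computed with $O(\ell^2)$ matrix products.
\end{theorem}

\begin{proof}
Let $\mu_{t,i}$ be the maximum over $D$ of the $l^1$ norm of the $i$-th row of $J_t(D)$, so that $K=\|\mu_{\ell+1}\|_\infty$. As in \cite{CP}, write $D_s=\frac12(I+Z_s)$ with $Z_s^\ab=I$. Iterating $J_{t+1}=\frac12W_tJ_t+\frac12W_tZ_tJ_t$ gives
\[
J_t=2^{1-t}W_{(t,0)}+\sum_{s=1}^{t-1}2^{s-t}W_{(t,s)}Z_sJ_s.
\]
Assume $\mu_s\le m_s$ for $s<t$. This identity yields $\mu_t\le m_t'$. Moreover, either $J_t=W_{(t,0)}$, or $J_t=W_{(t,s)}D_sJ_s$, where $s$ is the last index below $t$ with $D_s\ne I$. Some diagonal entry $k$ of $D_s$ then vanishes, so $\mu_t\le m_t''$. By induction $\mu_t\le m_t$ for all $t$, and $K\le K_5$.

Substituting $m_s\le m_s'$ repeatedly in \eqref{eq:m1}, one finds
\[
m_{\ell+1}\le2^{-\ell}\sum W^\ab_{(\ell+1,r_k)}\cdots W^\ab_{(r_1,0)}\one .
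\]
The triangle inequality gives $K_5\le K_4$.

Let now $n\le2$ and assume $m_s=\mu_s$ for $s<t$. The first quantity in \eqref{eq:m2} is attained by the identity patterns. Each sum in \eqref{eq:m2} has at most one term $(W^\ab_{(t,s)})_{ij}\mu_{s,j}$. It is attained by a pattern that realizes $\mu_{s,j}$, keeps only neuron $j$ in layer $s$, and keeps all later neurons. Hence $m_t''\le\mu_t$, and $m_t=\mu_t$. Finally, each $W_{(t,s)}$ is obtained from $W_{(t-1,s)}$ by one product.
\end{proof}

\subsection{Compression of finite sets}

To reach a prescribed accuracy we propagate finite sets of vectors through the network. Propagating polytopes is a classical way to compute joint spectral radii, in an approximate form due to Protasov \cite{Pr}. Wu and He \cite{WH} use an exact form to optimize finite matrix products; their Proposition 5, on families of rank one, is related to the case $n\le2$ above. We need a compression step whose cost is linear in the number of points.

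\begin{definition}
A subset $Y$ of a finite set $X$ is an \emph{$\eta$-kernel} of $X$ if $h_Y\ge h_X-\eta\,w_X$.
\end{definition}

This is a one-sided form of the notion in \cite{AHV}. If $X$ is symmetric, then $w_X=2h_X$. The symmetric set $\ker_\eta X:=Y\cup(-Y)$ then satisfies
\begin{equation}\label{eq:ker}
\ker_\eta X\subset X,\qquad h_{\ker_\eta X}\ge(1-2\eta)h_X .
\end{equation}

Part (a) of the next lemma is standard. Part (b) is a variant of a theorem of Arya, da Fonseca and Mount \cite{AFM}, from which we take the idea of a recursive partition by Macbeath regions. We give a proof because we need the bit cost.

\begin{lemma}\label{lem:ker}
Let $X\subset\mathbb Q^a$ be a finite set of affine dimension at most $d$, where $d\ge1$. Let $0<\eta\le\frac12$, and assume that $\eta$ and each point of $X$ are written with at most $N$ bits.
\begin{enumerate}
\item[(a)] An $\eta$-kernel with at most $(5d/\eta)^d$ points can be computed in time $|X|N^{O(1)}$.
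\item[(b)] For every $\alpha>0$, an $\eta$-kernel with at most $C_{d,\alpha}\,\eta^{-(d-1)/2-\alpha}$ points can be computed in time $C_{d,\alpha}|X|N^{O(1)}$.
\end{enumerate}
\end{lemma}

We use the universal barrier of Nesterov and Nemirovskii \cite[Chapter 2]{NN}. On the interior of every convex body $\Omega\subset\R^k$ there is a smooth function $F$, with positive definite Hessian $H$, that has the following properties. Here $|v|_x=(v\cdot H(x)v)^{1/2}$, and $\nu$ depends only on $k$.
\begin{enumerate}
\item[(B1)] If $r=|y-x|_x<1$, then $y$ is interior to $\Omega$ and $(1-r)|v|_x\le|v|_y\le(1-r)^{-1}|v|_x$ for all $v$.
\item[(B2)] $\nabla F(x)\cdot(y-x)\le\nu$ for all $y\in\Omega$.
\end{enumerate}
The function $F$ enters only the analysis.

\begin{proof}
\emph{Step 1: normalization and proof of (a).} Let $k\le d$ be the affine dimension of $X$. The case $k=0$ is trivial. Choose affinely independent $x_0,\dots,x_k\in X$, and use coordinates with origin $x_0$ and basis $(x_i-x_0)$. As in \cite{AK}, whenever a point of $X$ has an $i$-th coordinate of modulus above $2$, substitute it for $x_i$. This more than doubles the volume of the simplex. The squared volumes are positive rationals with $N^{O(1)}$ bits, so there are $N^{O(1)}$ substitutions. Kernels are preserved by affine bijections. We may therefore assume that
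\begin{equation}\label{eq:norm}
\{0,e_1,\dots,e_k\}\subset X\subset[-2,2]^k,\qquad\text{whence}\qquad\|u\|_1\le d\,w_X(u).
\end{equation}
Keeping one point in each occupied cell of a grid of mesh $\eta/d$ proves (a).

\emph{Step 2: a partition of $X$.} Fix a rational $\theta\in(0,1)$. Let $Y$ contain one point of $X$ from each occupied cell of a grid of mesh $\theta$, and put $\Omega=\conv Y+[-2\theta,2\theta]^k$. Then
\[
X+[-\theta,\theta]^k\subset\Omega\subset[-4,4]^k,\qquad h_\Omega(u)\le h_X(u)+2\theta\|u\|_1 .
\]
Call $x,z\in X$ \emph{close} if both $2x-z$ and $2z-x$ belong to $\Omega$. Scan the points of $X$. Attach each one to an existing centre that is close to it, or make it a new centre if there is none. This divides $X$ into groups.

Given $u$, let $x^*$ maximize $u\cdot x$ on $X$, and let $G$ be its group, with centre $z$. The affine function $s(x)=h_\Omega(u)-u\cdot x$ is nonnegative on $\Omega$. For $x\in G$, closeness gives $0\le s(x)\le2s(z)\le4s(x^*)\le8\theta\|u\|_1$. By \eqref{eq:norm},
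\begin{equation}\label{eq:group}
w_G(u)\le\delta\,w_X(u),\qquad\delta:=8d\theta .
\end{equation}

\emph{Step 3: the number of groups.} For a centre $z$ let $E_z=\{y:|y-z|_z\le\frac15\}$. If $y\in E_x\cap E_z$, then (B1) gives $|v|_x\le\frac54|v|_y\le\frac{25}{16}|v|_z$. Hence $|z-x|_x\le\frac15+\frac5{16}<1$, and $2x-z\in\Omega$. By symmetry $x$ and $z$ are close. The ellipsoids of distinct centres are therefore disjoint. By (B1) again, with $\omega_k$ the volume of the unit ball,
\[
\int_{E_z}\sqrt{\det H}\ \ge\ (4/25)^k\omega_k .
\]
Every point of $E_z$ has the form $\frac45z+\frac15y'$ with $y'\in\Omega$, so its distance to $\partial\Omega$ is at least $4\theta/5$. The ellipsoids are thus covered by $O(\log(2/\theta))$ shells
\[
A_t=\{y\in\Omega:t\le\operatorname{dist}(y,\partial\Omega)<2t\},\qquad t=\theta/2,\ \theta,\ 2\theta,\dots
\]
Convex subsets of $[-4,4]^k$ have bounded surface area, so $\operatorname{vol}A_t\le C_kt$. By (B2), the Euclidean norm of $\nabla F$ is at most $\nu/t$ on $A_t$. Since $\nabla F$ is injective, a change of variables gives $\int_{A_t}\det H\le\omega_k(\nu/t)^k$. The Cauchy--Schwarz inequality yields
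\[
\int_{A_t}\sqrt{\det H}\le C_k'\,t^{-(k-1)/2}.
\]
Summing over the shells, there are at most $C_d\,\theta^{-(d-1)/2}\log(2/\theta)$ groups.

\emph{Step 4: recursion.} Choose $\theta$, depending only on $d$ and $\alpha$, so small that $\delta\le\frac12$ and that this number is at most $\delta^{-(d-1)/2-\alpha}$. Apply Steps 1 and 2 to $X$, then to each group, and so on, for $p$ rounds, where $\delta\eta<\delta^p\le\eta$. Keep one point from each final group. A maximizer $x^*$ of $u$ on $X$ is also a maximizer on each group that contains it. By \eqref{eq:group}, its final group has width at most $\eta\,w_X(u)$ in the direction $u$. We have obtained an $\eta$-kernel with at most $(\delta\eta)^{-(d-1)/2-\alpha}$ points.

There are $O(N)$ rounds. Each normalization starts from the original coordinates, so the numbers do not grow from one round to the next. In a round, each point is compared with boundedly many centres, by linear programs of bounded dimensions. This gives the stated cost.
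\end{proof}

\subsection{A new certified bound of prescribed accuracy}

\begin{definition}
Let $d\ge1$. A network is \emph{$d$-narrow} if $n\le d+1$, or if all its weight matrices have rank at most $d$.
\end{definition}

Every network is $d$-narrow for $d=\max(1,n-1)$. We first show that few patterns matter in each layer.

\begin{lemma}\label{lem:pat}
For a $d$-narrow network and $1\le r\le\ell$, one can list in time $(2n+1)^{2d}N^{O(1)}$ a set $\mathcal P_r$ of at most $(2n+1)^{2d}$ patterns with the following property. For all $u\in\R^{a_{r+1}}$ and $y\in\Ran W_{r-1}$, the maximum of $u\cdot W_rDy$ over all patterns $D$ is attained in $\mathcal P_r$.
\end{lemma}

\begin{proof}
If $n\le d+1$, take all the $2^{a_r}\le2^n$ patterns. Otherwise, observe that an optimal pattern is given by $D_{ii}=1$ exactly when $(W_r^Tu)_iy_i>0$. It is determined by the sign vectors, in $\{-,0,+\}^{a_r}$, of $W_r^Tu$ and $y$. These two vectors range over subspaces of dimension at most $d$.

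Let $\psi(a,d)$ be the largest number of sign vectors of such a subspace of $\R^a$, with $\psi(0,d)=\psi(a,0)=1$. The points with given first $a-1$ signs form a convex set. If the last sign is not constant on this set, then the set meets the proper subspace on which the last coordinate vanishes. Hence $\psi(a,d)\le\psi(a-1,d)+2\psi(a-1,d-1)$, and $\psi(a,d)\le(2a+1)^d$ by induction. The sign vectors are listed one coordinate at a time by linear programming.
\end{proof}

Let $R_1\subset\Ran W_0$ be a finite symmetric set, and let $U_1\subset R_1$ be symmetric. For $1\le r\le\ell$ define the exact sets and their compressed versions
\begin{equation}\label{eq:prop}
R_{r+1}=\bigcup_{D\text{ pattern}}W_rDR_r,\qquad
U_{r+1}=W_r\Big(U_r\cup\bigcup_{D\in\mathcal P_r\setminus\{I\}}\ker_\eta(DU_r)\Big).
\end{equation}
The identity pattern is not compressed. The sets that are compressed lie in $\Ran(DW_{r-1})$ with $D\ne I$, so they have dimension at most $d$ even when the width is $d+1$. This gain of one dimension is needed for the optimal exponent.

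\begin{proposition}\label{pr:prop}
Assume $h_{U_1}\ge\lambda h_{R_1}$ with $\lambda>0$. Then, for any norm on $\R^{a_{\ell+1}}$,
\[
\lambda(1-2\eta)^\ell\max_{y\in R_{\ell+1}}\|y\|\le\max_{y\in U_{\ell+1}}\|y\|\le\max_{y\in R_{\ell+1}}\|y\| .
\]
If $|\mathcal P_r|\le P$ and the kernels have at most $\kappa$ points before symmetrization, then $|U_r|\le|U_1|+2\ell P\kappa$.
\end{proposition}

\begin{proof}
By induction $U_r$ is symmetric and $U_r\subset R_r\subset\Ran W_{r-1}$. Suppose that $h_{U_r}\ge\lambda_rh_{R_r}$. By Lemma \ref{lem:pat},
\[
\lambda_rh_{R_{r+1}}(u)=\lambda_r\max_Dh_{R_r}(DW_r^Tu)\le\max_Dh_{U_r}(DW_r^Tu)=\max_{D\in\mathcal P_r}h_{DU_r}(W_r^Tu).
\]
By \eqref{eq:ker}, $h_{U_{r+1}}(u)$ is at least $1-2\eta$ times the last expression. Hence $h_{U_{\ell+1}}\ge\lambda(1-2\eta)^\ell h_{R_{\ell+1}}$. Maximizing over $u$ in the dual unit ball proves the inequalities. Each step of \eqref{eq:prop} adds at most $2P\kappa$ points.
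\end{proof}

We now work in the $l^1$ norm. Given $0<\eps\le1$, let $U_1=R_1$ consist of the columns of $W_0$ and their opposites, take $\eta=\eps/(4\ell)$, and define
\[
K_6=\min\Big(K_5,\ (1+\eps)\max_{y\in U_{\ell+1}}\|y\|_1\Big).
\]

\begin{theorem}\label{th:K6}
For every network and every $0<\eps\le1$, one has
\[
K\le K_6\le\min\big(K_5,(1+\eps)K\big).
\]
The bound $K_6$ can be computed in time $(80\,n\ell/\eps)^nN^{O(1)}$. For $d$-narrow networks and any $\alpha>0$, it can be computed in time
\begin{equation}\label{eq:cost}
C_{d,\alpha}\,n^{4d}\,(\ell/\eps)^{(d-1)/2+\alpha}\,N^{O(1)}.
\end{equation}
The exponents $O(1)$ are absolute constants.
\end{theorem}

\begin{proof}
The $l^1$ norm of a matrix is the largest $l^1$ norm of its columns, so $K=\max_{y\in R_{\ell+1}}\|y\|_1$. Since $(1-2\eta)^\ell\ge1-\eps/2\ge(1+\eps)^{-1}$, the inequalities follow from Proposition \ref{pr:prop} and Theorem \ref{th:K5}.

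Every stored vector is, up to sign, a column of a product of weight matrices and patterns in which each $W_r$ occurs at most once. It therefore has $N^{O(1)}$ bits. We compute at most $\ell P$ kernels, of sets with at most $2a_0+2\ell P\kappa$ points. The cost is $P^2\kappa N^{O(1)}$, times $C_{d,\alpha}$ if Lemma \ref{lem:ker}(b) is used. The first estimate follows from Lemma \ref{lem:ker}(a) with $d=\max(1,n-1)$ and $P=2^n$. The second follows from Lemma \ref{lem:ker}(b) with $P=(2n+1)^{2d}$.
\end{proof}

For comparison, the definition of $K$ involves up to $2^{n\ell}$ patterns. Altogether, Theorem \ref{th:PD} is refined into
\[
L\le K\le K_6\le K_5\le K_4\le\min(K_1,K_3)\le K_\star,\qquad K_6\le(1+\eps)K .
\]

\section{Convolutional neural networks}\label{sec:cnn}

The width and the ranks of a convolutional network grow with the image, so Theorem \ref{th:K6} does not give a polynomial cost. Locality will replace narrowness.

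\subsection{The class of networks}

Fix an integer $c\ge2$. In this section the implied constants depend on $c$. The input is an $m\times m$ image with at most $c$ channels, and we assume $N\ge m^2$. The image passes through stages $t=0,\dots,k$, where $2^k\le m$. Each stage has at most $c$ layers. Each layer is a convolution, an average-pooling, a max-pooling or an activation, with at most $c$ channels and windows of size at most $c\times c$. The first layer of each stage $t\ge1$ has stride $2$, and all other strides are $1$. The result is fed to a fully-connected network with weights $W_0,\dots,W_\ell$ and width at most $c$. The parameters $m$, $k$ and $\ell$ are unbounded.

A \emph{gate} is an activation neuron or a max-pooling neuron of the convolutional part. A configuration $\sigma$ assigns a slope $0$ or $1$ to each activation, and a selected entry of its window to each max-pooling neuron. It turns the convolutional part into a matrix $\Phi(\sigma)$. Define
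\[
K^{\rm cnn}=\max_{\sigma,D}\|J_{\ell+1}(D)\Phi(\sigma)\| .
\]
Since $\max_ix_i-\max_iy_i$ is a convex combination of the numbers $x_i-y_i$, one has $L\le K^{\rm cnn}$ as before.

\begin{remark}
For disjoint pooling windows, $K^{\rm cnn}$ is the quantity $K^{\rm impl}$ of \cite{PD}. The bound $K_4^{\rm impl}$ given there replaces each selection by the sum over its window. For $k$ successive $2\times2$ max-poolings of stride $2$ followed by the identity, it equals $4^k$ in the $l^\infty$ norm, whereas $K^{\rm cnn}=1$. The loss can thus be as large as the number of pixels.
\end{remark}

Place the pixels in $\{0,\dots,m-1\}^2$ and the neurons of stage $t$ in $2^t\Z^2$. Distances are measured in the maximum norm. An input coordinate $j$ is located at its pixel, and a gate \emph{sees} $j$ if $j$ belongs to its receptive field. Let $v_j(\sigma)=W_0\Phi(\sigma)e_j\in\R^{a_1}$ and $b=2c^2$. We use three consequences of the architecture.
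\begin{enumerate}
\item[(L1)] A point of $2^t\Z^2$ carries at most $c^2$ gates of stage $t$, each with at most $c^2$ possible values.
\item[(L2)] A gate of stage $t$ only sees coordinates at distance at most $\sum_{s\le t}c^22^s\le b2^t$.
\item[(L3)] The vector $v_j(\sigma)$ depends only on the gates that see $j$. By (L1) and (L2), there are $O(k+1)$ of them.
\end{enumerate}

\subsection{CNN bounds of prescribed accuracy}

In the $l^\infty$ norm, all pixels are perturbed at once and the gates interact at every resolution. We separate them by the shifting technique of Baker \cite{Ba}, applied to a quadtree as in Arora's algorithm for the Euclidean travelling salesman problem \cite{Ar}.

\begin{theorem}\label{th:cnn}
For $0<\eps\le1$ one can compute a bound $K_6^{\rm cnn}$ such that
\[
K^{\rm cnn}\le K_6^{\rm cnn}\le(1+\eps)K^{\rm cnn}.
\]
The time is $(N/\eps)^{O(1)}$ in the $l^1$ norm, and $2^{O((k+1)/\eps)}N^{O(1)}\le N^{O(1/\eps)}$ in the $l^\infty$ norm.
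\end{theorem}

\begin{proof}
In the $l^1$ norm take $U_1=R_1=\{\pm v_j(\sigma)\}_{j,\sigma}$. By (L3) this set can be listed in time $2^{O(k+1)}N^{O(1)}=N^{O(1)}$. One concludes as in Theorem \ref{th:K6}.

In the $l^\infty$ norm take
\[
R_1=\Big\{\sum_jx_jv_j(\sigma):\ x_j\in\{0,\pm1\},\ \sigma\text{ arbitrary}\Big\}.
\]
Then $K^{\rm cnn}=\max_{y\in R_{\ell+1}}\|y\|_\infty$, and
\begin{equation}\label{eq:sum}
h_{R_1}(u)=\max_\sigma\sum_j|u\cdot v_j(\sigma)| .
\end{equation}
Let $\beta=\eps/6$. It suffices to compute a symmetric $U_1\subset R_1$ with $h_{U_1}\ge(1-\beta)^2h_{R_1}$. Indeed $(1-\beta)^3\ge(1+\eps)^{-1}$, so Proposition \ref{pr:prop} with $\eta=\beta/(2\ell)$ shows that $(1+\eps)\max_{y\in U_{\ell+1}}\|y\|_\infty$ is then a suitable bound.

\emph{Step 1: discarding coordinates.} Let $q$ be the least power of two with $q\ge8b(k+1)/\beta$. For a shift $s\in\{0,\dots,q2^k-1\}$, the dyadic squares of side $2^p$ are the sets $-(s,s)+2^p(z+[0,1)^2)$ with $z\in\Z^2$. Call $j$ \emph{kept} if, for every $t\le k$, the integer points within distance $2b2^t$ of $j$ lie in a single dyadic square of side $q2^t$. For given $j$ and $t$, and for each of the two axes, this fails for a fraction at most $4b/q$ of the shifts. So each $j$ is kept for a fraction at least $1-\beta$ of the shifts.

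Let $R^s\subset R_1$ be the set of sums $\sum_{j\text{ kept}}\pm v_j(\sigma)$. The terms of \eqref{eq:sum} are nonnegative. Fixing $u$ and an optimal $\sigma$, and averaging over $s$, we obtain
\begin{equation}\label{eq:shift}
\max_sh_{R^s}(u)\ge(1-\beta)h_{R_1}(u).
\end{equation}

\emph{Step 2: boundary gates.} Fix $s$. For a dyadic square $S$ of side $2^p$, let $B(S)$ be the set of gates that see both a kept coordinate in $S$ and a kept coordinate outside $S$. Consider such a gate, of stage $t$. By (L2) the two coordinates are at distance at most $2b2^t$. Being kept, they lie in the same dyadic square of side $q2^t$. This forces $2^{p-t}<q$. The gate also lies within distance $b2^t$ of the boundary of $S$, and this region contains $O(2^{p-t}+1)$ points of $2^t\Z^2$. Hence
\begin{equation}\label{eq:bd}
|B(S)|\le\sum_{t\le k,\ 2^{p-t}<q}O(2^{p-t}+1)=O(q+k)=O\big((k+1)/\eps\big).
\end{equation}

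\emph{Step 3: recursion on the squares.} For an assignment $\omega$ of the gates of $B(S)$, let $R(S,\omega)$ be the set of sums $\sum\pm v_j(\sigma)$ over the kept $j$ in $S$, where $\sigma$ extends $\omega$. Let $S_1,\dots,S_4$ be the four quarters of $S$, and let $B'=\bigcup_iB(S_i)$, which contains $B(S)$. A gate outside $B'$ sees kept coordinates in at most one quarter. A gate of $B'$ that sees a kept coordinate in $S_i$ belongs to $B(S_i)$. By (L3), the quarters are thus independent once the gates of $B'$ are fixed:
\begin{equation}\label{eq:dp}
R(S,\omega)=\bigcup_{\omega'}\ \sum_{i=1}^4R\big(S_i,\omega'|_{B(S_i)}\big).
\end{equation}
Here $\omega'$ ranges over the assignments of $B'$ that extend $\omega$, and the sum is a Minkowski sum.

Let $p_0$ be minimal with $2^{p_0}\ge m+q2^k$. One dyadic square of side $2^{p_0}$ contains the image. It has no boundary gate, and its set is $R^s$. Squares that miss the image have the set $\{0\}$. For squares of side $1$, the sets are listed directly, using (L3). Evaluate \eqref{eq:dp} from the smallest squares to the largest, and apply $\ker_{\eta'}$ to every set obtained, with $\eta'=\beta/(2p_0+2)$.

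All these sets are symmetric. Support functions add under Minkowski sums and take maxima under unions. By \eqref{eq:ker}, each of the $p_0+1$ levels thus loses at most a factor $1-2\eta'$. We obtain $U^s\subset R^s$ with $h_{U^s}\ge(1-\beta)h_{R^s}$. By \eqref{eq:shift}, the set $U_1=\bigcup_sU^s$ has the required property.

\emph{Step 4: cost.} The sets lie in dimension $a_1\le c$, so Lemma \ref{lem:ker}(a) gives kernels with $(N/\eps)^{O(1)}$ points. The number of shifts, the number of squares meeting the image and the bit lengths are also $(N/\eps)^{O(1)}$. By \eqref{eq:bd} and (L1), each square involves $2^{O((k+1)/\eps)}$ assignments. This gives the first estimate, and the second follows from $2^k\le m\le N$.
\end{proof}

\section{Benchmarks and optimality}\label{sec:bench}

The networks of this section have scalar input and output. Their constant $K$ is therefore the same in all $l^p$ norms.

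\subsection{A network of width two}

For real vectors $z_r\in\R^{a_r}$ and multipliers $\lambda_{r,i}\ge0$, put
\[
\Psi(z)=\sum_{r=1}^\ell\sum_i\lambda_{r,i}\,z_{r,i}\big((W_{r-1}z_{r-1})_i-z_{r,i}\big).
\]
LipSDP \cite{Faz}, in its version with one multiplier per neuron, certifies a bound $\gamma\ge0$ by finding multipliers such that $(W_\ell z_\ell)^2-\gamma^2z_0^2+\Psi(z)\le0$ for all $z$. GeoLIP \cite{WPJ} requires instead $2tW_\ell z_\ell-2\gamma t^2+\tau(t^2-z_0^2)+\Psi(z)\le0$ for all $t$ and $z$, with some $\tau\ge0$.

\begin{proposition}\label{pr:gap}
For every even $\ell$ there is a network of width two and depth $\ell$ for which $K_6=K_5=K>0$, while $K_4$ and the bounds of LipSDP and GeoLIP are at least $(17/16)^{\ell/4}K$.
\end{proposition}

\begin{proof}
Take $W_0=\one$, $W_\ell=\one^T$, $W_r=\one\one^T$ for the other even $r$, and $W_r=A=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ for odd $r$. Then
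\[
J_{\ell+1}(D)=\prod_{j=1}^{\ell/2}\one^TD_{2j}AD_{2j-1}\one .
\]
The maximum modulus of each factor is $2$, so $K=2^{\ell/2}$. By Theorems \ref{th:K5} and \ref{th:K6}, $K_6=K_5=K$.

Now insert the complex matrices $D_r=\diag(1,\zeta)$, with $\zeta=(1+\mathrm i)/2$. Each factor equals $1+2\zeta-\zeta^2=2+\mathrm i/2$. The product $J$ thus has modulus $(17/16)^{\ell/4}K$. One still has $D_r=\frac12(I+Z_r)$ with $Z_r^\ab=I$, so expanding the product gives $|J|\le K_4$.

Put $z_0=1$ and $z_r=D_rW_{r-1}z_{r-1}$. Each diagonal entry $\xi$ of $D_r$ satisfies $\operatorname{Re}\xi=|\xi|^2$. Hence $\Psi(\operatorname{Re}z)+\Psi(\operatorname{Im}z)=0$ for all multipliers. Adding the LipSDP inequalities for $\operatorname{Re}z$ and $\operatorname{Im}z$ gives $|J|\le\gamma$. The same argument applies to GeoLIP, with $t=J/|J|$.
\end{proof}

\subsection{Networks encoding subset sums}

The \textsc{Subset Sum} problem asks whether some of $m$ given positive integers add up to a target $T$. It is NP-complete. The strong exponential time hypothesis (SETH) asserts that, for every $\delta>0$, there is $k$ such that $k$-SAT with $v$ variables cannot be solved in time $O(2^{(1-\delta)v})$. Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS} proved that, under SETH, for every $\alpha>0$ there is $\delta>0$ such that \textsc{Subset Sum} cannot be solved in time $O(T^{1-\alpha}2^{\delta m})$.

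To match \eqref{eq:cost}, we must store $d-1$ independent sums in $d+1$ neurons, although a pattern may switch off any of these neurons.

\begin{lemma}\label{lem:red}
Fix $d\ge2$. Let $s_1,\dots,s_m,t\in\Z^{d-1}$ have entries of modulus at most an integer $M\ge1$. In time polynomial in $m$ and $\log M$, one can construct an integer $q$ with $6\le q\le C_dm^4M^2$, and a network of depth $md$ and width $d+1$ whose weight matrices have rank at most $d$, such that
\[
K\ge1-1/q\quad\text{if $t=\textstyle\sum_{j\in J}s_j$ for some set $J$},\qquad K\le1-3/q\quad\text{otherwise}.
\]
\end{lemma}

\begin{proof}
In this proof $|\cdot|$ is the Euclidean or the spectral norm. Put $\ell=md$, $\tau=1/(A\ell^2M)$ and $q=32/\tau^2$, where $A$ is a sufficiently large integer depending only on $d$.

\emph{Step 1: a group of matrices.} For $v\in\R^{d-1}$ let $\bar v=(v_1+\dots+v_{d-1})/d$. Consider the row vectors $\pi=\one^T/d$ and $\phi=(-1,\dots,-1,d)$ of length $d$. Since $\pi\one=\phi\one=1$, the matrix $B=I+\one(\phi-\pi)$ has inverse $I-\one(\phi-\pi)$. It satisfies $B\one=\one$ and $\pi B=\phi$. Define
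\[
G(v)=B\diag(e^{v_1},\dots,e^{v_{d-1}},e^{\bar v})B^{-1},\qquad g(v)=\pi G(v)\one=de^{\bar v}-\sum_{i<d}e^{v_i}.
\]
Then $G(v)G(v')=G(v+v')$ and $g(0)=1$. Put $v_d=0$. For $\|v\|_\infty\le\frac12$, Taylor's formula gives
\[
1-g(v)=\sum_{i=1}^d\big(e^{v_i}-e^{\bar v}-e^{\bar v}(v_i-\bar v)\big)\ge\frac14\sum_{i=1}^d(v_i-\bar v)^2\ge\frac18\|v\|_\infty^2 .
\]
The last step uses $(v_i-\bar v)^2+\bar v^2\ge v_i^2/2$. By continuity of $g$, for $A$ large,
\begin{equation}\label{eq:g}
0\le g(v)\le1-\|v\|_\infty^2/8\qquad\text{whenever }\|v\|_\infty\le1/A .
\end{equation}

\emph{Step 2: the network.} Let $\gamma=1/(2m)$ and $\Gamma=(1-\gamma)I+\gamma\one\pi$. As $\one\pi$ is an orthogonal projection, one has $\Gamma\one=\one$, $\pi\Gamma=\pi$, $|\Gamma|=1$, and $|\Gamma^{-j}|\le2$ for $0\le j\le m$. Set
\[
x_0=G(-\tau t)\one,\qquad T_j=\Gamma^{j-1}G(\tau s_j)\Gamma^{1-j}=I+O_d(\tau M).
\]
Let $E_{j,i}$ be the matrix whose first $i$ rows are those of $-T_j$ and whose other rows are those of $I$. It is invertible for $A$ large. For $1\le i\le d$ define the row $w_{j,i}=e_i^TT_jE_{j,i-1}^{-1}$. Replacing the $i$-th coordinate of a vector $y$ by $-w_{j,i}y$ sends $E_{j,i-1}x$ to $E_{j,i}x$. The $d$ successive replacements therefore send $x$ to $-T_jx$. The row $w_{j,i}$ depends smoothly on $T_j$, and equals $e_i^T$ when $T_j=I$. So, for $A$ large,
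\begin{equation}\label{eq:near}
|w_{j,i}-e_i^T|\le\frac1{24\ell^2},\qquad\frac{|x_0-\one|}{\sqrt d}\le\frac1{24\ell^2}.
\end{equation}

Let $P_{j,i}=\binom{I}{w_{j,i}}\in\R^{(d+1)\times d}$ and $Q_i=(I\ \ {-e_i})\in\R^{d\times(d+1)}$. The hidden layers are indexed by the pairs $(j,i)$ in lexicographic order, and the $d$ layers with the same $j$ form a block. The first weight matrix is $P_{1,1}x_0$ and the last is $\pi\Gamma Q_d$. The others are $P_{j,i+1}Q_i$ within a block and $P_{j+1,1}\Gamma Q_d$ between blocks. All have rank at most $d$. If layer $(j,i)$ has the pattern $\diag(\sigma_1,\dots,\sigma_{d+1})$, put
\[
F_{j,i}=\diag(\sigma_1,\dots,\sigma_d)-\sigma_{d+1}e_iw_{j,i}.
\]
Then
\begin{equation}\label{eq:J}
J_{\ell+1}(D)=\pi\,(\Gamma F_{m,d}\cdots F_{m,1})\cdots(\Gamma F_{1,d}\cdots F_{1,1})\,x_0 .
\end{equation}

\emph{Step 3: regular patterns.} We say that layer $(j,i)$ \emph{keeps} if only $\sigma_{d+1}$ vanishes, and \emph{replaces} if only $\sigma_i$ vanishes. A pattern is \emph{regular} if, in each block, either all layers keep or all layers replace. The product $F_{j,d}\cdots F_{j,1}$ is then $I$ or $-T_j$, respectively. If $J$ is the set of replacing blocks, \eqref{eq:J} becomes
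\[
J_{\ell+1}(D)=\pm\pi\Gamma^mG(v)\one=\pm g(v),\qquad v=\tau\Big(\sum_{j\in J}s_j-t\Big).
\]
Here $\|v\|_\infty\le\tau(m+1)M\le1/A$. By \eqref{eq:g}, the modulus equals $1$ if $J$ is a solution, and is at most $1-\tau^2/8=1-4/q$ otherwise.

\emph{Step 4: the other patterns.} Consider first the reference parameters $w_{j,i}=e_i^T$ and $x_0=\one$. Each $F_{j,i}$ is then diagonal, with entries in $\{0,\pm1\}$. It is the identity if the layer keeps, the reflection of the $i$-th coordinate if it replaces, and singular otherwise. A pattern that is not regular thus has a first block whose product $\Delta$ differs from $\pm I$. This block receives $\pm\one$ and produces $y=\pm\Delta\one$, with $|y|\le\sqrt d$ and $|\pi y|\le1-1/d$. Hence
\[
|\Gamma y|\le(1-\gamma)|y|+\gamma\sqrt d\,|\pi y|\le\sqrt d\,(1-\gamma/d).
\]
The remaining matrices are contractions and $|\pi|=1/\sqrt d$. So \eqref{eq:J} has modulus at most $1-1/(2\ell)$.

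Next take two families of parameters $(w_{j,i},x_0/\sqrt d)$. Suppose that each parameter is within $1/(\ell+1)$ of its reference value, and within $\beta$ of its counterpart in the other family. Changing the $\ell+1$ factors of \eqref{eq:J} one at a time shows that, for every pattern, the two values differ by at most
\begin{equation}\label{eq:pert}
(\ell+1)\Big(1+\frac1{\ell+1}\Big)^\ell\beta\le6\ell\beta .
\end{equation}
By \eqref{eq:near}, every pattern of our network that is not regular therefore has a value of modulus at most $1-1/(4\ell)\le1-4/q$.

Thus $K=1$ if a solution exists, and $K\le1-4/q$ otherwise. Finally, round the $w_{j,i}$ and $x_0$ to rational vectors, with errors at most $1/(6\ell q)$. This takes polynomial time and preserves the bound on the ranks. By \eqref{eq:pert}, it changes $K$ by at most $1/q$.
\end{proof}

\begin{theorem}\label{th:lower}
Fix $d\ge2$ and $\alpha>0$. Consider the networks of width $d+1$, with scalar input and output, whose weight matrices have rank at most $d$.
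\begin{enumerate}
\item[(a)] Deciding whether $K$ is at least a given rational number is NP-complete.
\item[(b)] Under SETH, no algorithm returns a number in $[K,(1+\eps)K]$ in time $\eps^{-(d-1)/2+\alpha}N^{O(1)}$.
\item[(c)] Under SETH and for $d\ge4$, no algorithm returns a number in $[K,2K]$ in time $O(N^{(d-1)/2-\alpha})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A pattern is a certificate. Hardness follows from Lemma \ref{lem:red}, applied to vectors supported on the first coordinate.

(b) Let $k=d-1$. We may assume $\alpha<\frac12$. Take an instance of \textsc{Subset Sum} and discard the integers larger than $T$. Write the others, and $T$, with $k$ digits in base $b=\lfloor T^{1/k}\rfloor+1$. This gives digit vectors $s_j$ and $t^0$. A set $J$ is a solution if and only if there are carries $c_1,\dots,c_{k-1}\in\{0,\dots,m\}$, with $c_0=c_k=0$, such that
\[
\sum_{j\in J}s_{j,i}=t^0_i+bc_i-c_{i-1}\qquad(1\le i\le k).
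\]
We obtain $(m+1)^{k-1}$ instances of the problem of Lemma \ref{lem:red}, with $M=(m+1)b$ and hence $q\le C_dm^6T^{2/k}$. Since $(1+1/q)(1-3/q)<1-1/q$, each instance is decided by one call with $\eps=1/q$. The total time would be $T^{1-2\alpha/k}(m\log T)^{O(1)}$, which contradicts \cite{ABHS}.

(c) Compose $q$ copies of the network, merging the last weight matrix of each copy with the first one of the next. The merged matrices have rank at most one, and the new constant is $K^q$. It is at least $(1-1/q)^q\ge\frac13$ if a solution exists, and at most $e^{-3}<\frac1{20}$ otherwise. An approximation within a factor $2$ separates the two cases. The new network has size $N=q\,(m\log T)^{O(1)}$ and is built in the same time. As $k/2-\alpha\ge1$, the total time is bounded as in (b).
\end{proof}

Part (b) shows that the exponent of $1/\eps$ in \eqref{eq:cost} is optimal under SETH, both for bounded width and for bounded rank. Part (c) shows that the degree in the size of the network must grow like $d/2$, even at constant accuracy.

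\section{Conclusion}\label{sec:concl}

We replaced $K_4$ by a bound $K_5$ that is never larger and has polynomial cost, and by a bound $K_6$ that is within $1+\eps$ of the best bound depending only on the weights. For networks of fixed width $n$, the constant $K$ is computable exactly in polynomial time if $n\le2$. For $n\ge3$ this is NP-hard, and under SETH the optimal exponent of $1/\eps$ is $(n-2)/2$. Arbitrary accuracy is also attainable in polynomial time for weights of bounded rank and for the convolutional networks of Section \ref{sec:cnn}.

These results are theoretical, and we report no numerical experiments. The constants in Theorems \ref{th:K6} and \ref{th:cnn} grow quickly with $d$ and $c$. For wide dense networks only $K_5$ has polynomial cost, and we do not claim that it is sharper than the semidefinite bounds there. It remains to find the optimal dependence on $\eps$ for convolutional networks in the $l^\infty$ norm, and to treat weight matrices that are only approximately of low rank.

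\end{document}
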